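# Tight approximation for the unsplittable inventory access point and star inventory routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Unsplittable Inventory Access Point problem (IAP), indivisible demands are shipped to a customer by vehicles of fixed capacity, so as to minimize routing plus holding costs. The best known approximation factor is 4.562. For arbitrary monotonic holding costs and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that loses a factor $3/2+\varepsilon$ on routing and only $1+\varepsilon$ on holding. Up to $\varepsilon$, both factors are best possible unless P = NP. We also determine the approximation threshold of Capacitated Unsplittable SIRPFL, the metric version with many customers and depots to be opened. The threshold is the root $\lambda^*\approx1.9338$ of $\lambda=\frac32(1+2e^{-\lambda})$. A randomized algorithm achieves $\lambda^*+\varepsilon$, and every constant factor below $\lambda^*$ is NP-hard.

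**Keywords:** Approximation algorithms, Inventory routing, Inventory access point, Bin packing, Facility location

## 1. Introduction

A supplier who ships orders by truck has to decide when each order leaves and which orders share a truck. Shipping an order early may fill a truck that would otherwise leave half empty, but the order must then be stored. If orders cannot be divided, this trade-off contains bin packing. If the supplier also chooses its depots, it contains facility location.

Jiao and Ravi [13] modeled these decisions by the Inventory Access Point problem (IAP) and the Star Inventory Routing Problem with Facility Location (SIRPFL). The known algorithms for their unsplittable versions lose a constant factor on each of timing, packing and location. We determine which of these losses are necessary. Timing causes no loss beyond an arbitrarily small $\varepsilon$, whatever the monotonic holding costs are. The losses due to packing and location are both necessary, and they multiply on the routing cost.

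### 1.1. Problem definitions

An instance of *Capacitated Unsplittable IAP* has periods $1,\dots,T$, a capacity $U$ and a trip cost $W$. Period $t$ has a demand of size $0<d_t\le U$, which we call demand $t$. It must be delivered whole by one trip in some period $s\le t$, at holding cost $H_{st}\ge0$. Holding costs are *monotonic*: $H_{rt}\ge H_{st}$ for $r\le s\le t$. Each trip carries total size at most $U$, and a period may have several trips. We minimize the routing cost, which is $W$ times the number of trips, plus the holding cost.

A *$(\lambda_h,\lambda_r)$-approximation* returns a solution whose cost is at most $\lambda_h$ times the holding cost plus $\lambda_r$ times the routing cost of any feasible solution.

In *Capacitated Unsplittable SIRPFL*, customers and candidate depots lie in a metric $w$. Each customer has its own demands and monotonic holding costs. Opening depot $j$ costs $f_j$. A trip goes from an open depot $j$ to a single customer $i$ and costs $w(j,i)$. We minimize the sum of opening, routing and holding costs.

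From now on, IAP and SIRPFL refer to these unsplittable versions.

### 1.2. Related works

Without capacities, IAP is the lot-sizing problem of Wagner and Whitin [18]. With capacities and unsplittable demands, Jiao and Ravi [13] obtained factors 6 for IAP and 48 for SIRPFL. Their reduction from Partition also rules out any factor below $3/2$. Byrka and Lewandowski [5] reduced SIRPFL to facility location with concave connection costs and reached 6.029. Marfurt Alarcón and Pedrosa [15] gave a $(\frac1{1-\alpha},2+\frac2\alpha)$-approximation for IAP for each $0<\alpha<1$. This yields 4.562 for IAP and 4.649 for SIRPFL, the best factors that we know of.

Mathieu and Zhou [16] obtained the tight factor $3/2+\varepsilon$ for unsplittable vehicle routing on trees, a problem without holding costs. Like them, we pay for one additional trip for every two. For uncapacitated facility location, the lower bound 1.463 of Guha and Khuller [9] has recently been matched; see [10].

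We use several known ideas. Our relaxation imposes local convex hulls, in the spirit of Sherali and Adams [17], and its vertices are treated as by Lenstra, Shmoys and Tardos [14]. We sample trips and repack the demands left over, following Bansal, Caprara and Sviridenko [3], with the linear grouping of [7]. One of our rules for resolving conflicts is that of Alaei [1]. Lemma 3 is a weighted relative of results on drawings with restricted crossings [8,11], and we prove it directly. The lower bound for SIRPFL adapts the argument of [9,12].

### 1.3. Our results

We give a $(1+\varepsilon,\frac32+\varepsilon)$-approximation for IAP. Hence the trade-off between holding and routing factors that is optimized in [15] can be avoided altogether. We then prove matching upper and lower bounds for SIRPFL. Table 1 lists the factors. Running times are polynomial for fixed $\varepsilon$, with an exponent that grows very quickly in $1/\varepsilon$.

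**Table 1.** Approximation factors under monotonic holding costs, where $\lambda^*\approx1.9338$.

| Problem | Previous work | This paper | NP-hard below |
|---|---|---|---|
| Capacitated Unsplittable IAP | 4.562 [15] | $3/2+\varepsilon$ | $3/2$ (Partition) |
| Capacitated Unsplittable SIRPFL | 4.649 [15] | $\lambda^*+\varepsilon$ (randomized) | $\lambda^*$ (this paper) |

The algorithm samples trips independently in different parts of the horizon. Half of the sampled trips may be slightly overloaded, and doubling them already spends the whole factor $3/2$. Independent sampling also misses a constant fraction of the demands, which must therefore travel at almost no extra cost. We place them in the free space of the doubled trips, in periods late enough that the holding cost does not grow. Demands that nearly fill a vehicle need a separate argument. We show that they can either replace one another, or be confined to small clusters of the horizon that are sampled jointly.

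Section 2 builds the relaxation, and Section 3 finds the clusters. Section 4 presents and analyzes the rounding. Section 5 treats SIRPFL.

## 2. Strengthening the relaxation by Jiao and Ravi

The relaxation of [13] has variables $y_s$, for the number of trips in period $s$, and $x_{st}$, for the fraction of demand $t$ delivered in $s$. It enforces capacity only on the total size delivered in each period. Its gap therefore approaches 2 when all demands are slightly larger than $U/2$. We keep these variables and use stronger constraints.

The case $W=0$ is trivial, so we scale to $W=U=1$. Subtracting $H_{tt}$ from each $H_{st}$, we may assume that $H_{tt}=0$. Let $d(A)$ denote the total size of a set $A$ of demands. The *value* of a solution is $\frac32$ times its number of trips plus its holding cost, and $\mathrm{OPT}$ is the minimum value. Note that $\sum_td_t\le\mathrm{OPT}$. Our goal is a solution of *cost* at most $(1+O(\varepsilon))\mathrm{OPT}$.

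Fix $\varepsilon$ such that $1/\varepsilon$ is an integer at least 10. The notation $O(\cdot)$ hides absolute constants only. A demand is *huge* if $d_t>1-\varepsilon$, and a trip is *huge* if it carries a huge demand. All other demands and trips are *ordinary*.

### 2.1. Cells and blocks

For an interval $I$ of periods, let $c(I)$ be the optimal cost of the instance restricted to $I$. We cut the horizon into *cells* from left to right. A cell ends as soon as the algorithm of [15], run on it, has cost at least $1/\varepsilon$, or when the horizon ends.

Every cell but the last has $c(I)\ge1/(5\varepsilon)$. Every cell has $c(I)\le1/\varepsilon+1$, since its last demand can travel alone. Thus, with $K=2/\varepsilon$, each cell has a solution of its own with value at most $K$. In particular, it has total size at most $K$ and at most $K$ huge demands.

To *spill* demand $t$ is to deliver it in the first period of its cell. Let $\bar H_t$ be the resulting holding cost. If the spilled demands of a cell have total size $v$, then Next Fit packs them into at most $2v+1$ trips.

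Let $q$ be the number of cells. Take a solution of value $\mathrm{OPT}$ and spill every demand delivered before its cell. This shows that $(q-1)/(5\varepsilon)\le\sum_Ic(I)\le3\,\mathrm{OPT}+q$, and so

$$q\le30\varepsilon\,\mathrm{OPT}+2.\tag{1}$$

A *partial solution* assigns some demands to trips and declares the others spilled. A spilled demand pays holding cost $\bar H_t$ and contributes $p_t=\bar H_t+3d_t$ to the value. If a demand is delivered before its cell, then spilling it does not increase its holding cost, and increases the value by at most $3d_t$.

We group the cells into *blocks* of $a$ consecutive cells, where the first and last blocks may be shorter. Each $a$ determines the constants below, in which $\Gamma$ is the function of Lemma 3 and $0\le i<1/\varepsilon$:

$$k=3aK/\varepsilon,\qquad \ell_0=1,\qquad R_i=\Gamma(k,2\ell_i),\qquad \ell_{i+1}=\max\{\ell_i,\,kR_i/\varepsilon^3\},$$

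$$R=\max_iR_i,\qquad M=M(a)=4kR/\varepsilon^7,\qquad \beta=\varepsilon/(2kR).$$

A demand carried by a trip is *local* if its period is in the block of the trip. It is *far* if its period is at least $M$ blocks later.

**Lemma 1.** *For some $a$ bounded by a function of $\varepsilon$ and some partition into blocks of $a$ cells, there is a partial solution of value at most $(1+O(\varepsilon))\mathrm{OPT}$ such that:*

*(a) each block has at most $k$ trips, and its demands pay total holding cost at most $k$;*

*(b) every demand carried by a trip is local or far;*

*(c) in a huge trip, all ordinary demands are local.*

**Proof.** Start with a solution of value $\mathrm{OPT}$, and call a cell *crowded* if it has more than $K/\varepsilon$ trips. Consider each cell that is crowded or whose demands pay holding cost more than $K$. Remove its demands from their trips, and serve them by the cell's own solution of value at most $K$. The total increase is at most $\varepsilon$ per original trip. The demands of each cell now pay at most $K$, and no later step increases a holding cost.

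The original trips of a crowded cell now carry only demands of later cells. If such a trip has load less than $\varepsilon$, spill its demands and delete it. Otherwise, sort its demands by period and consider the first $\varepsilon$ units of its load. Assign the trip fractionally to the cells, in proportion to their shares of these units.

Each cell receives at most $K/\varepsilon$ trips in this way. By integrality of bipartite flows, there is an integral assignment within the same support that respects the same bound. Move each trip to the first period of its assigned cell, and spill its demands of earlier cells, which have total size less than $\varepsilon$. Every cell now has at most $K/\varepsilon+K+K/\varepsilon\le3K/\varepsilon$ trips. This gives (a) for any $a$.

The *lag* of a carried demand is the index of its cell minus the index of the cell of its trip. Set $g_0=1$, $a_i=g_i/\varepsilon$ and $g_{i+1}=a_iM(a_i)$. For some $i<1/\varepsilon$, the demands with lag in $[g_i,g_{i+1})$ have total size at most $\varepsilon\,\mathrm{OPT}$. Spill them, and take $a=a_i$.

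Demands with lag at least $g_{i+1}$ are far. A demand with lag less than $g_i$ fails to be local for at most an $\varepsilon$ fraction of the $a$ possible offsets of the blocks. Choose an offset for which the failing demands have total size at most $\varepsilon\,\mathrm{OPT}$, and spill them. This gives (b).

For (c), spill the far ordinary demands of each huge trip. Their size is less than $\varepsilon$ per trip. □

### 2.2. The relaxation

Let $S$ be a set of at most $R$ blocks, not necessarily consecutive. A *pattern* for $S$ consists of:

- a set of trips $j$ with periods $s_j$ in $S$, at most $k$ per block;
- at most $3kR/\beta$ *listed* demands, each assigned to one of these trips or to an option called *outside*.

The *room* of trip $j$ is $r_j=1-d_t$ if a huge demand $t$ is listed in it, and $r_j=1$ otherwise. A demand $t$ may use trip $j$ only if $s_j\le t$ and conditions (b) and (c) of Lemma 1 are respected. A listed demand must use its assigned option. An unlisted demand $t$ obeys two more rules.

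- **(R1)** It may use trip $j$ only if $d_t\le\beta r_j$.
- **(R2)** If period $t$ lies in $S$, then it may use a trip $j$ of its own block only if $H_{s_jt}\le\beta$, and any other option only if $\bar H_t\le\beta$.

The *polytope* of a pattern consists of the fractional assignments of all demands to permitted options in which each trip has load at most 1. Each of its points defines values $y_s$ and $x_{st}$ for the periods $s$ in $S$. Let $Q_S$ be the convex hull of these vectors over all patterns. Our relaxation is

$$
\begin{aligned}
\min\quad&\tfrac32\sum_sy_s+\sum_{s\le t}H_{st}x_{st}+\sum_tp_tz_t\\
\text{s.t.}\quad&z_t+\sum_{s\le t}x_{st}=1,\quad z_t\ge0,&&t\le T,\\
&(x,y)|_S\in Q_S,&&|S|\le R.
\end{aligned}\tag{2}
$$

**Lemma 2.** *In polynomial time, we can find a partition into blocks, with $a$ bounded by a function of $\varepsilon$, and a solution of (2) of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

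**Proof.** There are polynomially many sets $S$ and patterns. Hence (2) has an extended formulation of polynomial size [2]. We solve it for each of the constantly many partitions allowed in Lemma 1, and keep the best solution.

It remains to check that the partial solution of Lemma 1 is feasible. Given $S$, take its trips in $S$, and assign to outside every demand that they do not carry. List the demands with period in $S$ that pay holding cost more than $\beta$. There are at most $kR/\beta$ of them. In each trip $j$, also list the huge demand, if any, and all demands larger than $\beta r_j$. These number at most $1+1/\beta$ per trip, and (R1) now holds. Rule (R2) holds because a demand that is far or spilled pays at least $\bar H_t$. □

We fix this solution $(x,y,z)$ and write $Y=\sum_sy_s$.

## 3. Clusters and plans

We now choose which blocks are sampled together. This rests on a lemma about edge-weighted multigraphs with linearly ordered vertices. An *$\ell$-crossing* is a pair of edge sets $E_1,E_2$, each of weight at least $\ell$, such that $u_1<u_2<v_1<v_2$ for all $u_1v_1\in E_1$ and $u_2v_2\in E_2$.

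**Lemma 3.** *For all positive integers $k,\ell$ there is an integer $\Gamma(k,\ell)$ with the following property. Suppose that an ordered multigraph on $n$ vertices has weighted degrees at most $k$ and no $\ell$-crossing. Then, in polynomial time, its vertices can be partitioned into sets of size at most $\Gamma(k,\ell)$ so that the edges between different sets weigh at most $n/(2k)$.*

**Proof.** Let $\omega$ be a sufficiently large multiple of $32k^3$, depending only on $k$ and $\ell$. Set $g=4k(\omega+k+\ell)$ and $\Gamma=2g+2$. It suffices to find a nonempty interval $I$ of at most $\Gamma$ vertices whose outgoing edges weigh at most $|I|/(2k)$. We then delete $I$ and repeat. All intervals can be tried, so only existence is needed. We may assume that $n>\Gamma$.

An edge *jumps over* $I$ if it has one end on each side of $I$. We use the following fact.

(∗) If edges of total weight at least $\ell$ lie inside an interval $J$ and jump over $I$, then the edges from $I$ to the complement of $J$ weigh less than $2\ell$.

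Indeed, weight $\ell$ leaving to the left, or to the right, would form an $\ell$-crossing with the jumping edges.

If every gap between consecutive vertices is spanned by weight less than $\omega$, then any $g$ consecutive vertices will do. Otherwise, let $J$ be a minimal interval in which, for some gap, the set $E$ of edges that lie inside $J$ and span that gap weighs at least $\omega$. By minimality, every gap is spanned by weight less than $\omega+k$ inside $J$.

Let $I$ be the $g$ vertices immediately to the right of the chosen gap. Suppose that the edges of $E$ jumping over $I$ weigh at least $\ell$. By (∗), the weight leaving $I$ is then at most $2(\omega+k)+2\ell=g/(2k)$, and we are done. The same argument applies on the left.

We may thus assume that all but weight $2\ell$ of $E$ lies in the window formed by the $g+1$ vertices on each side of the gap. The edges of $E$ of length at most $\omega/(2k)$ weigh at most $\omega/2$, by the degree bound. Hence the window contains edges longer than $\omega/(2k)$ of total weight at least $\omega/2-2\ell\ge\omega/4$.

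Cut the window into at most $\lceil\Gamma/h\rceil$ pieces of at most $h=\omega/(32k^3)$ vertices. The number of pieces stays bounded as $\omega$ grows. So, for large $\omega$, some two pieces are joined by long edges of total weight at least $\ell$. Let $I$ be the interval strictly between them. Then $|I|\ge\omega/(2k)-2h\ge\omega/(4k)$. Apply (∗) to the union of $I$ and the two pieces. The weight leaving $I$ is at most

$$2kh+2\ell=\frac{\omega}{16k^2}+2\ell\le\frac{\omega}{8k^2}\le\frac{|I|}{2k}.\qquad\square$$

Let $x^{\rm huge}$ be the restriction of $x$ to huge demands. The *mass* $|\nu|$ of a nonnegative vector $\nu$ is the sum of its entries. A trip carries at most one huge demand, so $|x^{\rm huge}|\le Y$, and the periods of one block support mass at most $k$.

A *link* of mass $L$ is a pair of vectors of mass $L$ each, a *source* $\sigma$ and a *target* $\tau$, such that

$$\sigma_{st}>0\ \text{ and }\ \tau_{s't'}>0\quad\Longrightarrow\quad s\le s'\le t\ \text{ and }\ d_t\le d_{t'}.\tag{3}$$

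Thus any source demand can take the place of any target demand, without paying more holding cost than it pays in the source.

**Lemma 4.** *In polynomial time, we can find $R'\le R$, a partition of the blocks into clusters of at most $R'$ blocks, and a decomposition into nonnegative vectors*

$$x^{\rm huge}=x^{\rm rigid}+x^{\rm waste}+\sum_i(\sigma^i+\tau^i)$$

*such that:*

*(a) for each $t$, the periods $s$ with $x^{\rm rigid}_{st}>0$ lie in one cluster;*

*(b) $|x^{\rm waste}|\le\varepsilon Y+q$;*

*(c) each $(\sigma^i,\tau^i)$ is a link of mass $L_i\ge kR'/\varepsilon^3$.*

**Proof.** Start with $\nu=x^{\rm huge}$, and run rounds $i=1/\varepsilon,\dots,1,0$. In round $i$, look for periods $s_1\le s_2$ and a demand size $\delta$ such that the disjoint sets

$$\{(s,t):s<s_1,\ t\ge s_2,\ d_t\le\delta\}\quad\text{and}\quad\{(s,t):s_1\le s\le s_2,\ d_t\ge\delta\}\tag{4}$$

both have $\nu$-mass at least $\ell_i$. As long as they exist, remove mass $\ell_i$ from each set. The removed vectors form a link.

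Some round $i<1/\varepsilon$ removes mass at most $\varepsilon Y$. Keep the links found before that round, put the links of that round in the waste, and undo the later rounds. Set $R'=R_i$. Each kept link has mass at least $\ell_{i+1}$, which gives (c). The remaining vector $\nu$ admits no sets (4) of mass $\ell_i$.

Define a multigraph on the blocks. For each huge $t$ and each pair of periods $s<s'$ in different blocks, join these blocks by an edge of weight $\nu_{st}\nu_{s't}$. Its *left end* is $(s,t)$, its *right end* is $(s',t)$, and its *size* is $d_t$. Since $\sum_s\nu_{st}\le1$, weighted degrees are at most $k$. For the same reason, the left ends of any edge set have $\nu$-mass at least the weight of the set, and so do the right ends.

Suppose that $E_1,E_2$ is a $2\ell_i$-crossing, and let $\delta_1,\delta_2$ be their weighted median sizes.

- If $\delta_1\le\delta_2$, take as sources the left ends of the edges of $E_1$ of size at most $\delta_1$. Take as targets the left ends of the edges of $E_2$ of size at least $\delta_2$.
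- If $\delta_1>\delta_2$, take as sources the left ends of the edges of $E_2$ of size at most $\delta_2$. Take as targets the right ends of the edges of $E_1$ of size at least $\delta_1$.

In both cases, every target period lies strictly between the two periods of every source edge. Let $s_1$ and $s_2$ be the first and last target periods, and let $\delta=\min\{\delta_1,\delta_2\}$. Then both sets (4) have mass at least $\ell_i$, a contradiction.

Lemma 3 now gives clusters of at most $R_i$ blocks, with weight at most $q/(2k)$ between them. For each huge $t$, declare rigid its $\nu$-mass in the cluster where that mass is largest. Put the rest, of mass $e_t$, in the waste. This gives (a).

If $t$ has mass $v_C$ in cluster $C$ and $v$ in total, then its edges between clusters weigh $\frac12\sum_Cv_C(v-v_C)\ge\frac12ve_t\ge\frac12e_t^2$. Thus $\sum_te_t^2\le q/k$. There are at most $kq$ huge demands, so $\sum_te_t\le q$ by the Cauchy–Schwarz inequality. This gives (b). □

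A *plan* for a cluster has at most $kR'$ trips in its periods, each colored red or blue. Each trip has a *load*, which is a set of demands of total size at most 1 respecting the deadlines and conditions (b) and (c) of Lemma 1. The plan also has at most $kR'$ *loose* demands. A loose demand $t$ is attached to one red trip and one blue trip. Each of these two trips $j$ lies in the block of $t$ and satisfies $s_j\le t$ and $d_t\le\beta r_j$. No demand occurs twice in a plan.

After drawing a plan, we pick one color uniformly at random and *mark* its trips. Each loose demand goes to its marked trip. The loose demands of trip $j$ form its *surplus*, which has size at most $kR\beta r_j=\varepsilon r_j/2$. Unmarked trips have no surplus.

**Lemma 5.** *In polynomial time, we can find a distribution over polynomially many plans for each cluster, with the following properties. The expected number of trips in period $s$ is $y_s$, and a huge demand $t$ is loaded in period $s$ with probability $x_{st}$. The expected number of occurrences of demand $t$ over all clusters is $1-z'_t$, for some $z'_t\ge0$. The expected total holding cost $\mathcal H$ of all occurrences satisfies*

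$$\mathcal H+\sum_tp_tz'_t\le\sum_{s\le t}H_{st}x_{st}+\sum_tp_tz_t+q.\tag{5}$$

**Proof.** For each cluster $S$, write $(x,y)|_S$ as a convex combination of polynomially many vectors that come from vertices of pattern polytopes.

Consider one such vertex. Its support, viewed as a bipartite graph between demands and options, is a forest. Otherwise we could shift size around a cycle in either direction without changing any load. There are at most $kR'+1$ options, so at most $kR'$ demands are fractional. All of them are unlisted and, by (R1), have size at most $\beta$. The integrally assigned demands form the loads.

If a fractional demand uses only trips of its own block, make it loose and attach it to two of those trips. The chosen pairs form a forest on the trips, so a proper red–blue coloring exists. By (R2), each loose demand pays at most $\beta$.

Delete every other fractional demand $t$ from the plan, and transfer the fraction that was assigned to trips to its spill variable. If period $t$ lies in $S$, then $\bar H_t\le\beta$ by (R2). If not, then $t$ was far in all its trips, and its holding cost does not increase. In both cases the objective grows by at most $4\beta$.

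The total increase is at most $4\beta kR\le1$ per cluster. Let $z'$ be the spill variables after the transfers, averaged over the vertices. □

## 4. A $(3/2+\varepsilon)$-approximation

The rounding is summarized in Algorithm 1 and specified below. A drawn plan may *claim* demands that occur in it. A demand with several claims stays with the first one, in an order fixed for that demand, and is deleted from the other plans. A demand with no claim follows a random *label*.

**Algorithm 1** Rounding for Capacitated Unsplittable IAP.

```
1: Solve (2); compute clusters, links and plans (Lemmas 4 and 5)
2: for each cluster, independently do
3:    draw a plan and mark one color
4:    process its trips and make its claims
5: end for
6: Draw a label for each demand, independently
7: Leave each claimed demand with its first claim
8: Send each unclaimed demand where its label indicates
9: Ship the pools, serve the requests, and pack the spilled demands
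```

### 4.1. Ordinary trips and demands

**Parts.** We divide the load of each ordinary trip into two *parts* $P,Q$ and a *residue*. Let $A$ and $F$ be its sets of local and far demands.

- If $d(A),d(F)\le1-\varepsilon/2$, then $P$ is the larger of $A$ and $F$, $Q$ is the other, and the residue is empty. The *capacity* of $P$ is $1-\varepsilon/2$.
- Otherwise, the smaller of $A$ and $F$ is the residue, of size less than $\varepsilon/2$. The larger has a subset of size in $[\varepsilon,1-\varepsilon]$: take one demand of size at least $\varepsilon$, or else add demands greedily. This subset and its complement are the parts, and $P$ is the larger one. The capacity of $P$ is $1-\varepsilon$.

The capacity of $Q$ is always $1/2$. Each part has size at most its capacity, and is entirely local or entirely far. An empty part counts as local. The capacity of $P$, the size of the residue and the size of the surplus add up to at most 1.

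A *compartment* for a part is reserved space in a trip, equal to the capacity of that part. Unmarked trips are unchanged. Each marked ordinary trip becomes two trips in the same period, in one of two equally likely ways.

1. One trip keeps the load. The other has the surplus and a compartment for $P$.
2. One trip has $P$, the residue and the surplus. The other has $Q$ and a compartment for $Q$. Then all far demands are unloaded, and each far part is replaced by a compartment for that part.

All these trips are feasible. Given the plan, a local part yields $1/4$ of a compartment in expectation, and a far part yields $1/2$. A far demand remains loaded with probability $3/4$. The plan claims every ordinary demand that occurs in it and has not been unloaded. This includes the loose demands, and also the ordinary demands in the load of a huge trip, which we call the residue of that trip.

**Segments and pools.** There are six kinds of parts, according to capacity and to being local or far. The *mass* of a part is the probability of its plan. For each kind, sort the parts of all plans of all clusters by period. Cut this sequence into *segments* of mass $M$, the last of which may be lighter. If a part is divided by a cut, then whenever its segment is needed we choose one of the two at random, in proportion to their shares.

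The *partner* of a far segment is the next segment of its kind. The partner of a local segment is the previous one. A segment is *good* if it has a partner, both have mass $M$, and the block indices of all their periods differ by less than $M$. The ranges of block indices of consecutive pairs of segments have total length at most $2q$. Hence each kind has at most $2q/M+2$ bad segments, and all bad segments together have mass $O(q+M)$.

Each good segment has a *pool* of demands, filled as described next. We pack the pool into bins of the segment's capacity by the scheme of [7], which uses at most $1+\varepsilon$ times the optimal number of bins, plus one. The bins go into the compartments created for parts of the partner. Any bin left over gets its own trip in a period of the partner.

A far demand from a part of the segment is thereby delivered no earlier than that part, and before its own block. A local demand $t$ from a part of the segment is delivered no later than that part, and fewer than $M$ blocks before its own block. This is later than any period in which $t$ is far. In both cases the deadline is met.

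**Labels.** Fix an ordinary demand $t$. An *occurrence* of $t$ is a plan that contains it, and its mass is the probability of that plan. Let $f$ be the total mass of its local occurrences, loose ones included. Let $o_1,\dots,o_n$ be its far occurrences from latest to earliest, with masses $\mu_1,\dots,\mu_n$. Write $m_i=\mu_1+\dots+\mu_i$ and $m=m_n$, so that $f+m+z'_t=1$. A local claim has first priority, followed by $o_1,\dots,o_n$.

Let $u$ be the probability that $t$ is unclaimed. Form the following ordered list of labels:

1. "spill", with weight $5z'_t/4$;
2. the local occurrences, each with a quarter of its mass;
3. $o_1,\dots,o_n$, each with half of its mass.

Lemma 6 shows that the list has weight at least $u$. Keep its initial portion of weight exactly $u$, and draw the label of $t$ in proportion to the kept weights. The probability that $t$ is unclaimed and has a given label then equals the kept weight of that label.

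If the label is an occurrence in which $t$ belongs to a part of a good segment, then an unclaimed $t$ enters the pool of that segment. With any other label, an unclaimed $t$ is spilled.

### 4.2. Huge trips and demands

A drawn trip that carries a huge demand $t$ in period $s$ takes a *role*, independently of its mark. The roles are rigid, waste, source of link $i$ and target of link $i$. Each is chosen with probability equal to its share of $x_{st}$ in Lemma 4.

**Claims.** For each huge $t$, order the clusters so that the one containing its rigid mass is first. Claims on $t$ have priority in this order. Let $\alpha_C\le1/2$ be half the rigid and target mass of $t$ in the clusters before $C$. A rigid trip claims $t$ if it is unmarked. A target trip in $C$ claims $t$ with probability $1/(2-2\alpha_C)$. Source and waste trips never claim $t$.

A plan contains $t$ at most once, and clusters are independent. By induction, the probability that no cluster before $C$ claims $t$ is $1-\alpha_C$. Therefore:

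$$\text{each rigid or target trip, given that it is drawn, keeps its huge demand with probability }\tfrac12.\tag{6}$$

**Labels.** By (6), $t$ is unclaimed with probability at least its total source mass. We can therefore draw its label so that it is unclaimed and has label $(s,i)$ with probability exactly $\sigma^i_{st}$. In that event it is *available* to link $i$. The remaining probability goes to the label "alone".

**Requests.** A huge trip that is not a target carries its residue and surplus, and also its huge demand if it keeps it. This is feasible: if it keeps the demand it has no surplus, and otherwise its load is less than $2\varepsilon$.

A target trip $j$ of link $i$ makes up to two *requests* to that link.

- If it is marked, its surplus is a request.
- If it does not keep its huge demand, the trip is canceled and its residue is a request.

Requests may be empty, and each has size at most $r_j$. By (3), any demand available to link $i$ fits in one trip with any request to link $i$, and may be delivered in the period of that request. We form as many such pairs as possible. Each remaining request gets its own trip in its period. Each remaining huge demand $t$ travels alone in period $t$.

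### 4.3. Analysis

We begin with the holding cost.

**Lemma 6.** *The labels are well defined, and the expected holding cost is at most $\mathcal H+\sum_t\bar H_tz'_t$.*

**Proof.** A huge demand $t$ stays in a trip of period $s$, or follows a label $(s,i)$, with total probability at most $x_{st}$. It then pays at most $H_{st}$. When it travels alone it pays nothing.

For ordinary demands, we use two inequalities that hold for $0\le v\le1$:

$$ve^{-3v/4}\le\frac{1+v}4,\qquad e^{-3v/4}\le1-\frac v2.\tag{7}$$

In the first, the left side is concave, its tangent at $3/4$ is $e^{-9/16}(\frac{27}{64}+\frac7{16}v)$, and $e^{-9/16}<4/7$. The second follows from convexity and $e^{-3/4}<1/2$.

Fix an ordinary demand $t$. Let $u_i$ be the probability that it has no local claim and no claim from $o_1,\dots,o_i$, so that $u=u_n$. Claims are mutually exclusive within a cluster and independent across clusters, and all local occurrences belong to one cluster. Using $1-f-v\le(1-f)e^{-v}$ for that cluster and $1-v\le e^{-v}$ for the others, we get

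$$u_i\le(1-f)e^{-3m_i/4}\le z'_t+me^{-3m_i/4}.$$

Before truncation, the labels up to and including $o_i$ have weight $b_i=z'_t+(1-m)/4+m_i/2$. We claim that

$$u_i-b_i\le m-m_i\qquad(0\le i\le n).\tag{8}$$

It suffices to show that $me^{-3m_i/4}\le(1+3m)/4-m_i/2$. This inequality is linear in $m\in[m_i,1]$, and at the two endpoints it is (7) with $v=m_i$. For $i=n$, (8) says that $u\le b_n$, so the labels are well defined.

The probability that $t$ stays with, or follows the label of, some $o_j$ with $j>i$ is

$$(u_i-u)+\max\{0,u-b_i\}=\max\{u_i-u,\ u_i-b_i\}\le m-m_i.\tag{9}$$

Here we used (8) and $u_i-u\le\frac34(m-m_i)$.

With probability $f$, the demand has a local claim and pays what that occurrence contributes to $\mathcal H$. Since $u\ge1-f-m=z'_t$, we can set aside a further probability $z'_t$ in which it is spilled and pays $\bar H_t$. The remaining probability is $m$, and we are done if $m=0$.

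Let $h_1\le\dots\le h_n$ be the holding costs of $o_1,\dots,o_n$. In the remaining event, $t$ pays at most $h_j$ if it stays with $o_j$ or follows label $o_j$. With any other label it is delivered after $o_1$ and pays at most $h_1$. By (9), this event contributes at most

$$mh_1+\sum_{i=1}^{n-1}(m-m_i)(h_{i+1}-h_i)=\sum_{j=1}^n\mu_jh_j,$$

which is what the far occurrences of $t$ contribute to $\mathcal H$. □

For the routing cost we need a variance bound. The algorithm makes one independent random choice per cluster, comprising its plan, marks, roles and coins, and one per label. The *outcome* of a demand is its winning claim, or its label if it is unclaimed. Let $D=2kR'/\varepsilon$.

**Lemma 7.** *Let $Z$ be either*

*(i) a sum over the clusters of variables in $[0,D]$, each determined by the choice of its cluster; or*

*(ii) a sum $\sum_t\omega_t\mathbf 1[\text{the outcome of }t\text{ lies in }O_t]$, for fixed sets $O_t$ and weights $0\le\omega_t\le\min\{1,d_t/\varepsilon\}$.*

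*Then $\operatorname{Var}Z\le5D\,\mathbb EZ$.*

**Proof.** Case (i) follows from independence. For (ii), we use the Efron–Stein inequality [4, Theorem 3.1]. It states that $\operatorname{Var}Z\le\sum_c\mathbb E[(Z-Z^c)_+^2]$, where $Z^c$ is obtained by redrawing choice $c$.

Redrawing the label of $t$ affects only the term of $t$. Hence the labels contribute at most $\mathbb EZ$ in total.

Redrawing cluster $C$ changes the outcome of $t$ only if its winning claim came from $C$, or if the new choice claims it. Let $\Delta_C$ be the total weight of such demands among those counted in $Z$. The demands of one plan have total size at most $2kR'$, so $(Z-Z^C)_+\le\Delta_C\le2D$. Each demand has at most one winning claim. The new choices are independent of the old ones, and together they claim it at most once in expectation. Thus $\sum_C\mathbb E\Delta_C\le2\,\mathbb EZ$, and the clusters contribute at most $4D\,\mathbb EZ$. □

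Write $\operatorname{dev}Z=|Z-\mathbb EZ|$. For the variables of Lemma 7, we have $\mathbb E\operatorname{dev}Z\le\sqrt{5D\,\mathbb EZ}$.

**Lemma 8.** *The expected number of bins of a pool that find no compartment is $O(\varepsilon M)$.*

**Proof.** Let $c\ge1/2$ be the capacity of the segment. Let $\gamma=1/2$ if it is far and $\gamma=1/4$ if it is local, and put $\Lambda=\gamma M$. The number $N_0$ of compartments of the partner has mean $\Lambda$.

Give each part of the segment a weight equal to $\gamma$ times its mass, and let $\pi_t\le1$ be the total weight of the parts containing $t$. These weights form a fractional packing into $\Lambda$ bins of capacity $c$, and $t$ enters the pool with probability at most $\pi_t$. In particular, the total size $V$ of the pool has mean at most $\sum_td_t\pi_t\le c\Lambda$.

Sort the demands larger than $\varepsilon$ by nonincreasing size. Cut them into classes $G_1,\dots,G_g$, closing a class as soon as its $\pi$-weight reaches the integer $\varepsilon\Lambda$. Their total weight is at most $\Lambda/\varepsilon$, so $g\le\varepsilon^{-2}+1$. Let $N_i$ be the number of demands of $G_i$ in the pool. Then $\mathbb EN_i\le\varepsilon\Lambda+1$.

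Give a separate bin to each pooled demand of $G_1$, and to all but $\varepsilon\Lambda$ pooled demands of every other class. This takes at most $\varepsilon\Lambda+g+\sum_{i\ge1}\operatorname{dev}N_i$ bins.

Round the remaining pooled demands of each $G_{i+1}$ up to the smallest size in $G_i$. They fit fractionally in the places of $G_i$ in the packing above. So their configuration LP has value at most $\Lambda$, and it has fewer than $g$ constraints. Rounding up a basic solution packs them into at most $\Lambda+g$ bins.

Finally, add the demands of size at most $\varepsilon$ by First Fit. If this opens a bin, then there are at most $V/(c-\varepsilon)+1$ bins in all. In either case, the pool can be packed into at most

$$B=(1+3\varepsilon)\Lambda+2g+1+\sum_{i=1}^g\operatorname{dev}N_i+3\operatorname{dev}V$$

bins. The algorithm therefore leaves at most $(1+\varepsilon)B+1-\Lambda+\operatorname{dev}N_0$ bins without a compartment. By Lemma 7, each of the $g+2$ deviations has mean at most $\sqrt{5DM}\le2\varepsilon^3M$. Since $g=O(\varepsilon^{-2})$ and $M\ge\varepsilon^{-7}$, the bound has mean $O(\varepsilon M)$. □

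**Lemma 9.** *The expected routing cost is at most $(\frac32+O(\varepsilon))Y+3\sum_td_tz'_t+O(q+M)$.*

**Proof.** Let $X=|x^{\rm huge}|$. We count five classes of trips.

*Ordinary trips.* In expectation, $Y-X$ are drawn and half of them are doubled. This gives $\frac32(Y-X)$.

*Leftover bins.* There are at most $2Y/M$ good segments. By Lemma 8, they contribute $O(\varepsilon Y)$.

*Trips with a huge demand.* Their number is the number of huge demands, which is $X+\sum_{t\text{ huge}}z'_t\le X+3\sum_{t\text{ huge}}d_tz'_t$.

*Other trips of Section 4.2.* The marked rigid trips, the source trips and the waste trips have expected number

$$\tfrac12|x^{\rm rigid}|+\sum_iL_i+|x^{\rm waste}|\le\tfrac12X+\varepsilon Y+q,$$

because $|x^{\rm rigid}|+2\sum_iL_i\le X$.

It remains to count the unpaired requests. The number of requests to link $i$ is the number of its target trips, minus the number that keep their demand, plus the number that are marked. By (6), these three counts have means $L_i$, $L_i/2$ and $L_i/2$. The number of demands available to the link has mean $L_i$. Thus requests and available demands have the same mean, and the number of unpaired requests is at most the sum of the four deviations. Lemma 7 applies to each count, and $D\le2\varepsilon^2L_i$. Hence this sum has mean $O(\varepsilon L_i)$, which totals $O(\varepsilon Y)$ over all links.

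*Trips for spilled demands.* The label "spill" accounts for expected size at most $\frac54\sum_{t\text{ ordinary}}d_tz'_t$. Labels of residues account for $O(\varepsilon Y)$, labels of loose occurrences for $O(q)$, and labels of bad segments for $O(q+M)$. The number of trips is at most $q$ plus twice the spilled size.

The sum of the five bounds proves the lemma. □

**Theorem 1.** *For every fixed $\varepsilon>0$, Capacitated Unsplittable IAP with monotonic holding costs has a deterministic polynomial-time $(1+\varepsilon,\frac32+\varepsilon)$-approximation. In particular, it has a $(\frac32+\varepsilon)$-approximation.*

**Proof.** Add the bounds of Lemmas 6 and 9, and apply (5), Lemma 2 and (1). The expected cost is at most

$$(1+O(\varepsilon))\mathrm{OPT}+C_\varepsilon,\tag{10}$$

where $C_\varepsilon$ depends only on $\varepsilon$.

We first remove the randomness. The proofs above bound the cost of every run by a sum with two kinds of terms. The first are multiples of indicators of an outcome of one demand, or of a choice of one cluster. The second are nonnegative multiples of deviations. Replace each $\operatorname{dev}Z$ by its upper bound $\frac12(\eta+(Z-\mathbb EZ)^2/\eta)$, with $\eta=\varepsilon L_i$ for link $i$ and $\eta=\varepsilon^3M$ for a pool. By Lemma 7, this has mean $O(\eta)$, so the new sum still has mean of the form (10).

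The new sum is a quadratic polynomial in polynomially many indicators. Each indicator is a product of factors that depend on one independent choice each, and each choice has polynomially many values. Conditional expectations of the sum can therefore be computed in polynomial time. Fixing the choices one by one gives a solution that satisfies (10).

We now remove $C_\varepsilon$. Concatenate $N=\lceil C_\varepsilon/\varepsilon\rceil$ copies of the instance. Charge $1+\max_{s,t}H_{st}$ for delivering a demand before its own copy begins, which keeps the holding costs monotonic. The new instance has optimal value at most $N\cdot\mathrm{OPT}$. Run the algorithm on it, and send each demand delivered before its copy alone in its own period. This does not increase the cost, and it separates the solution into $N$ solutions of the original instance. As $\mathrm{OPT}\ge1$, the cheapest costs at most $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

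Both factors are optimal up to $\varepsilon$. With zero holding costs, IAP is bin packing, so a routing factor below $3/2$ would decide Partition. A holding factor below 1 already fails when $W=0$.

## 5. Consequences for star inventory routing

Recall that $\lambda^*\approx1.9338$ satisfies $\lambda^*=\frac32(1+2e^{-\lambda^*})$.

We use the following result of Byrka and Lewandowski [5, Corollary 3 and Section 4]. Consider metric facility location in which each customer pays its own nondecreasing concave function of its connection distance, vanishing at 0. For every $\lambda\ge1.6774$, there is a polynomial-time algorithm whose expected cost is at most $\lambda$ times the opening cost plus $1+2e^{-\lambda}$ times the connection cost of any solution.

**Theorem 2.** *For every fixed $\varepsilon>0$, Capacitated Unsplittable SIRPFL with monotonic holding costs has a randomized polynomial-time $(\lambda^*+\varepsilon)$-approximation.*

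**Proof.** We follow the reduction of [5]. For each customer $i$ and depot $j$, apply Theorem 1 with $W=w(j,i)$. Let $g_i(W)$ be the least cost, at trip cost $W$, among the policies found for $i$. This is a minimum of nondecreasing affine functions, so it is nondecreasing and concave.

Solve the facility location instance with connection costs $g_i-g_i(0)$ and parameter $\lambda$. Serve each customer from its nearest open depot by the policy that attains $g_i$.

Some optimal SIRPFL solution also serves each customer from its nearest open depot. At that distance, $g_i$ is at most $\frac32+\varepsilon$ times the routing and holding cost of the customer. The expected ratio is thus at most $\max\{\lambda,(\frac32+\varepsilon)(1+2e^{-\lambda})\}$. Take $\lambda$ close to $\lambda^*$ and rescale $\varepsilon$. □

This reduction treats packing and location separately. The next theorem shows that nothing can be gained by treating them together.

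**Theorem 3.** *Let $\rho<\lambda^*$ be a constant. Capacitated Unsplittable SIRPFL has no polynomial-time $\rho$-approximation unless P = NP, and no randomized one unless NP = RP. This holds even with zero holding costs.*

**Proof.** We use the hardness of Set Cover [6]. For every $\delta>0$, it is NP-hard to distinguish instances on $n$ elements that have a cover by $\kappa$ sets from those that have no cover by $(1-\delta)\kappa\ln n$ sets. Here $n$ may be assumed large.

Suppose that a $\rho$-approximation exists, and define

$$\psi(\varphi)=\min_{b\ge0}\,(\varphi b+3+6e^{-b}).$$

For $\varphi=6e^{-\lambda^*}$, the minimum is attained at $b=\lambda^*$ and equals $\lambda^*(\varphi+2)$. By continuity, there are a rational $\varphi>0$ and a constant $0<\eta<1$ with

$$\psi(\varphi)\ge\rho(\varphi+2)+6\eta.\tag{11}$$

Let $b_0=\ln(1/\eta)$, and fix $\delta>0$ with $1-\delta>1/(1+\eta/b_0)$.

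Given a Boolean formula, reduce it both to a Set Cover instance with this gap and to a Partition instance. We may assume that no number in the latter exceeds half of the total. We describe a procedure that accepts only if it finds an equal partition or a cover by $(1-\delta)\kappa\ln n$ sets. It never accepts an unsatisfiable formula, so assume that the formula is satisfiable.

The procedure works in rounds. If $n'$ elements are still uncovered, create a customer for each of them, and a depot of opening cost $\varphi n'/\kappa$ for each set. A customer is at distance 1 from the sets that contain it, and at distance 3 from the other sets. Two customers, or two depots, are at distance 2. These distances form a metric. The demands of every customer are the Partition numbers, one per period. The capacity is half their sum, and holding costs are zero.

Opening a cover and making two trips per customer costs at most $(\varphi+2)n'$. Run the approximation algorithm. If it serves some customer with two trips, we have found an equal partition and accept.

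Otherwise, every customer gets at least three trips. Say that the algorithm opens $b\kappa$ depots, whose sets leave $un'$ of the customers uncovered. Its cost is then at least $(\varphi b+3+6u)n'$ and at most $\rho(\varphi+2)n'$. By (11), $u\le e^{-b}-\eta$. It follows that $b\le b_0$ and

$$u\le(1-\eta)e^{-b}\le e^{-(1+\eta/b_0)b}.$$

Add the opened sets to the cover and start the next round.

Each round covers at least one element. Some element is still uncovered when the last round begins, so the values $b$ of the earlier rounds add up to at most $\ln n/(1+\eta/b_0)$. The final cover has at most

$$\kappa\left(\frac{\ln n}{1+\eta/b_0}+b_0\right)\le(1-\delta)\kappa\ln n$$

sets for large $n$, and we accept. Thus P = NP.

If the algorithm is randomized, fix $\rho'\in(\rho,\lambda^*)$. By Markov's inequality, the best of polynomially many runs has ratio at most $\rho'$ in every round with high probability. The same procedure, applied with $\rho'$, has one-sided error and gives NP = RP. □
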